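# Arriving-Action Bandit Problems and Their Critical Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast new actions can arrive in a bandit problem with arbitrary states before no-regret learning becomes impossible. Each class of payoff functions has a *critical exponent* $\alpha$: roughly $T^\alpha$ actions can be handled in $T$ rounds. We show that the exponents of nontrivial classes are exactly $0$ and the numbers in $[1/2,1]$. This holds for noise-free payoffs, and for noisy payoffs when actions carry public labels. The gap below $1/2$ follows from a general reduction of many actions to two. The continuum above it comes from extremal graph theory, and is realized by classes that no online supervised algorithm can learn.

## 1. Introduction

Abernethy, Amin, Draief and Kearns (2013) introduced a multi-armed bandit (MAB) model in which the pool of actions grows with time. Each action is an unknown function from states to payoffs, drawn from a known class. They proved that a class with a good "Knows What It Knows" (KWIK) learner tolerates a nearly linear number of arrivals. They also exhibited a class that is learnable by supervised no-regret algorithms but does not tolerate $\sqrt T$ arrivals. We ask what lies between and beyond these two examples: *which arrival rates can be the threshold of some class?*

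Later general-purpose methods recover the same two thresholds. Optimism handles nearly $T$ actions under a small eluder dimension (Russo & Van Roy, 2013). SquareCB handles nearly $\sqrt T$ actions if each has an online regression algorithm with logarithmic regret (Foster & Rakhlin, 2020). Both need payoffs to be predictable online, while reductions to offline regression assume i.i.d. states (Simchi-Levi & Xu, 2022; Qin & Zhang, 2026). Other work on growing pools has no states (Ghalme et al., 2021; Zheng et al., 2026). The related problem of apple tasting has only three realizable minimax rates (Helmbold et al., 2000; Raman et al., 2024), so one might expect a short list here as well.

Our first result is that any class that is learnable with *two* actions is learnable with $T^\beta$ arriving actions, for every $\beta<1/2$. The two-action learner may converge arbitrarily slowly, and no supervised learner is assumed.

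We then show that the list of thresholds is not short. Every graph yields a class whose threshold is the largest number of vertices that cannot span $T$ edges, up to logarithmic factors in $T$. Graphs without four-cycles give $T^{2/3}$, and random graphs give every exponent strictly between $1/2$ and $1$. The construction uses binary mean payoffs and survives noise, provided each action shows a label, as an ad shows its advertiser. Without noise, the labels can be removed.

Our results are information-theoretic, and the reduction to two actions is not computationally efficient. As in the original model, the states and arrivals are arbitrary but fixed in advance.

## 2. Bandits with Arriving Actions

**The Setting.** A *class* $\mathcal F$ is a set of pairs $(\lambda,f)$, where $\lambda$ is a *label* and $f:\mathcal X\to[0,1]$. We write $\mathcal F_\lambda$ for the set of functions with label $\lambda$. An *instance* consists of states $x^1,\dots,x^T$ and a finite list of actions with arrival times. Each action is a member of $\mathcal F$, repetitions are allowed, and at least one action arrives on round 1.

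On round $t$ the learner sees $x^t$ and the labels of the new actions. It plays an available action $i^t$ and observes $f_{i^t}(x^t)+\eta^t$. The noise is i.i.d., has mean zero, and lies in $[-1,1]$. Its law is known, and is either discrete or has a density. The case $\eta^t=0$ is called *noise-free*. With a single label, this is the model of Abernethy et al. (2013), whose impossibility results are noise-free.

The regret is
$$E\Big[\sum_{t=1}^T \max_{i\text{ available at }t}f_i(x^t)-f_{i^t}(x^t)\Big].$$
Let $R(n,T)$ be its minimax value over instances with at most $n$ actions, for a learner that knows $n$ and $T$.

**Definition 1.** *The* critical exponent *$\alpha(\mathcal F)$ is the supremum of all $\beta>0$ for which $R(\lfloor T^\beta\rfloor,T)/T\to0$. It is $0$ if there is no such $\beta$.*

Call $\mathcal F$ *nontrivial* if some $\mathcal F_\lambda$ contains two different functions. Otherwise the labels reveal everything.

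**Theorem 1.** *For every noise law as above, the set of critical exponents of nontrivial classes is*
$$\{0\}\cup[1/2,\,1].$$
*In the noise-free case, all of these values are attained by classes with a single label.*

We assemble the proof at the end of Section 5.1.

**Example: Orientation Classes.** Let $G$ be a simple graph on the positive integers with infinitely many edges $e_1,e_2,\dots$. An *orientation* is a sequence $\sigma$ that chooses an endpoint $\sigma_d\in e_d$ of every edge. A state is a finite initial segment $u=(u_1,\dots,u_{d-1})$ of an orientation, and it *concerns* the next edge $e(u)=e_d$. For each vertex $v$ and orientation $\sigma$, the class $\mathcal F_G$ contains an action with label $v$ and payoff
$$f_{v,\sigma}(u)=\begin{cases}0&\text{if }v\notin e(u),\\ 0&\text{if }v\in e(u),\ u\text{ is a prefix of }\sigma,\text{ and }\sigma_d\ne v,\\ 1&\text{otherwise.}\end{cases}$$
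Thus only two labels compete at any state. An action fails on at most one of the states concerning each of its edges.

## 3. Assumption: Two Actions Are Learnable

In this section and the next we assume only that $R(2,T)/T\to0$. Fix $\epsilon\in(0,1/2)$. Choose $m\ge2$ and a two-action learner $W$ whose regret over $m$ rounds is at most $\delta m$, where $\delta=\epsilon^3/256$.

The notation $\tilde O$ hides a fixed power of $\log T$ and constants that do not depend on $n$, $T$, the instance, or the rate $\rho$ below. "With high probability" means with failure probability $O(T^{-4})$.

We will compare two actions $i,j$ from sparse observations. Let $S$ be a fixed set of rounds, with membership revealed at the start of each round. We say that $S$ is *$\rho$-sampled* if, independently on each $s\in S$, we observe a noisy payoff of $i$ with probability $\rho$, one of $j$ with probability $\rho$, and otherwise nothing. The outcome is denoted $D_s$. We never observe both actions on one round. Put
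$$K=\lceil C\log T\rceil,\qquad b=\lceil 360Km^2/\rho\rceil,$$
where $C$ is a large absolute constant.

### 3.1. Two Tools

Payoffs need not be predictable online, but our assumption makes them weakly predictable on i.i.d. states.

**Lemma 1.** *For each label $\lambda$ there is a deterministic rule that maps $m-1$ observations to a function $g:\mathcal X\to[0,1]$ with the following property. Let $f\in\mathcal F_\lambda$, and let $\mu$ be any finitely supported distribution. If the training states and a test state $x$ are i.i.d. from $\mu$, then $P(|g(x)-f(x)|>2\epsilon)\le1/4$.*

The second tool finds runs of an interactive procedure inside passively collected data. A *probe* is a randomized procedure that makes at most $m$ adaptive queries $(s,a)\in S\times\{i,j\}$. Each is answered by a fresh noisy payoff $y$ of $a$ at $x^s$. Given the probe's past, each query must assign probability at most $1/b$ to every round. A transcript is *genuine* if $D_s=(a,y)$ for each of its entries $(s,a,y)$.

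**Lemma 2.** *For any probe, $K$ independent transcripts can be coupled with the data so that, with probability at least $1-2e^{-K/120}$, at least $0.95K$ of them are genuine.*

Both proofs are in the Appendix. Probes are used only in the analysis, so they may depend on the instance.

### 3.2. Estimation in Hindsight

We next show that the *past* payoffs of an action can be recovered almost everywhere. The proof combines the minimax construction of compression schemes (Moran & Yehudayoff, 2016) with minimum-distance selection (Yatracos, 1985).

**Lemma 3.** *Let $f$ be the payoff function of $i$ or $j$, and let $S_t=S\cap[1,t]$. After each round $t$ one can compute a function $g_t$ such that, with high probability, for all $t$,*
$$\big|\{s\in S_t:|g_t(x^s)-f(x^s)|>10\epsilon\}\big|=\tilde O(1/\rho).$$

*Proof.* Fix $t$, and assume $|S_t|\ge b$, since otherwise there is nothing to prove. Here "sampled" refers to the action being estimated. A *candidate* is the pointwise median of at most $K$ outputs of Lemma 1, each trained on a tuple of $m-1$ sampled rounds of $S_t$. Candidates are indexed by at most $(T+1)^{Km}$ lists of rounds.

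We first show that a good candidate exists. Let $\mathcal M$ be the set of distributions on $S_t$ whose masses are all at most $1/b$. For $\mu\in\mathcal M$, let $\mathrm{err}_\mu(s)$ be the probability that the rule trained on $\mu$ is wrong by more than $2\epsilon$ at $x^s$. Lemma 1 gives $\langle \mathrm{err}_\mu,\mu\rangle\le1/4$. By the minimax theorem, some finite mixture $\nu$ of members of $\mathcal M$ satisfies
$$\langle E_{\mu\sim\nu}\,\mathrm{err}_\mu,\ \mu'\rangle\le0.3\qquad\text{for all }\mu'\in\mathcal M.$$
Hence the deterministic set $U=\{s:E_{\mu\sim\nu}\,\mathrm{err}_\mu(s)>0.3\}$ has fewer than $b$ elements.

Apply Lemma 2 to the probe that draws $\mu\sim\nu$ and then draws a training sample from $\mu$. By Hoeffding's inequality, at each $s\notin U$ at most $0.4K$ of the $K$ resulting functions are wrong. At least $0.95K$ of them come from genuine transcripts. Their median $g^*$ is therefore a candidate that is within $2\epsilon$ of $f$ outside $U$.

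We now select a candidate. For candidates $g',g''$ let
$$A(g',g'')=\{s\in S_t:g'(x^s)-g''(x^s)>8\epsilon\}.$$
Write $n_A$ for the number of sampled rounds in a set $A$, and $\sum_A$ for a sum over those rounds. For a suitable $\Gamma=\tilde O(1)$, we have $n_U\le\Gamma$, and every set $A=A(g',g'')$ satisfies
$$\Big|\sum\nolimits_A\eta^s\Big|\le\epsilon n_A+\Gamma,\qquad n_A\ge\rho|A|/2-\Gamma. \tag{1}$$
The bound on $n_U$ follows from Chernoff's bound and $\rho b=\tilde O(1)$. For (1), condition on the data in the at most $2Km$ rounds that index $g'$ and $g''$. This fixes $A$ and leaves the other rounds independent. On those other rounds, the two inequalities with slack $z$ in place of $\Gamma$ fail with probability at most $2e^{-2\epsilon z}+e^{-z}$. Take $z=O(Km\log T/\epsilon)$, a union bound over the index lists, and $\Gamma\ge z+2Km$.

Let $g_t$ be any candidate such that
$$\Big|\sum\nolimits_A\big(y^s-g_t(x^s)\big)\Big|\le3\epsilon n_A+2\Gamma$$
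for all sets $A=A(g',g'')$, where $y^s$ is the observed payoff. By the preceding bounds, $g^*$ qualifies.

For $A=A(g_t,g^*)$ and for $A=A(g^*,g_t)$, subtracting the conditions for the two candidates gives $8\epsilon n_A\le6\epsilon n_A+4\Gamma$. By (1), both sets have size $\tilde O(1/\rho)$. Outside these sets and $U$, we have $|g_t-f|\le10\epsilon$. With large enough constants the failure probability is $O(T^{-5})$, and a union bound over $t$ finishes the proof. □

### 3.3. Comparing Two Actions

A *comparator* names $i$ or $j$ on each round $t\in S$, before seeing $D_t$. It *blunders* if the named action is worse than the other by more than $41\epsilon$.

**Lemma 4.** *There is a comparator that, with high probability, blunders $\tilde O(1/\rho)$ times.*

The proof adapts conservative updating (Littlestone, 1988) and experts indexed by update times (Ben-David et al., 2009). Since $W$ is guaranteed only against fixed sequences, we cannot simply feed it its own mistakes. We instead feed it random members of deterministic blocks of difficult rounds. Eliminating hypotheses by offline estimates also appears in Foster et al. (2024).

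*Proof.* An *expert* consists of times $\tau_1<\dots<\tau_r$, with $r<m$, and at most $K$ sequences of $r$ rounds, in which the $q$th round is at most $\tau_q$. On round $t$, let $q$ be the number of these times that precede $t$. The expert reads the data on the first $q$ rounds of each sequence as a history of $W$. It averages, over these histories, the distribution that $W$ would play at $x^t$, and names the likelier action. If some data are missing, it names $i$. The number of experts has logarithm $\tilde O(1)$.

Call $t\in S$ *decisive* if $|f_i(x^t)-f_j(x^t)|>\epsilon$. We claim that, with high probability, some expert names the worse action on at most $mb$ decisive rounds.

Define blocks $B_1,B_2,\dots$ inductively. Given $B_1,\dots,B_q$ with $q<m$, let $H_q$ be the random history of $W$ on a sequence formed by drawing one uniform round from each block. Consider the decisive rounds after the end of $B_q$ on which $W$, following $H_q$, would play the worse action with probability above $0.3$. This probability includes the randomness of $H_q$. Let $B_{q+1}$ be the first $b$ such rounds. If there are fewer than $b$, they form a final incomplete block.

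All these blocks are deterministic. If $m$ of them were complete, $W$ would have regret above $0.3\epsilon m>\delta m$ on a random sequence fixed before play. So the number $r$ of complete blocks is less than $m$.

The procedure generating $H_r$ is a probe. Apply Lemma 2, and form an expert from the genuine transcripts, with $\tau_q=\max B_q$. On each decisive round outside the blocks, Hoeffding's inequality bounds the sum of the $K$ error probabilities by $0.4K$. Their average over the genuine transcripts is then below $1/2$. This proves the claim.

It remains to aggregate the experts. By Lemma 3, there is a known $F=\tilde O(1/\rho)$ such that, at any time, both hindsight estimates are $10\epsilon$-accurate on all but $F$ past rounds. After each round, use the current estimates to count the past rounds on which each expert's action appears worse by more than $21\epsilon$. Delete the expert if this count exceeds $mb+F$. Predict by a majority vote of the surviving experts.

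The expert from the claim is never deleted. Any blunder on an accurately estimated round is counted, so each expert blunders at most $Q=mb+2F+1$ times while alive.

Suppose $M$ experts are alive at some time, the vote then blunders $4Q$ times, and $M'$ experts are alive at the last of these blunders. Counting the experts' blunders gives $4Q\cdot M'/2\le QM$, so $M'\le M/2$. The population can halve only $\tilde O(1)$ times, and the lemma follows. □

## 4. A Reduction of Many Actions to Two

If we sample all $n$ actions uniformly, Lemma 4 allows $\tilde O(n)$ blunders per pair, or $\tilde O(n^3)$ in total. That would give the exponent $1/3$. To do better, we shorten the list of contenders in stages. Losing all good actions from a long list takes many simultaneous blunders, while a short list can be sampled more often. Each stage is a round-robin tournament, as in selection with imprecise comparisons (Ajtai et al., 2016).

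Fix an integer $L\ge1$, and let $\kappa=\lceil n^{1/L}\rceil$ and $k_\ell=\kappa^{L-\ell}$. Each level $\ell<L$ has its own comparator for each pair of actions, with $\rho=\epsilon/k_\ell$.

**Algorithm 1** Reduction to Two Actions (one round)

1. Let $P_0$ be the set of available actions.
2. For $\ell=0,\dots,L-1$:
   - Ask the level-$\ell$ comparators to name a winner for each pair in $P_\ell$.
   - With probability $\epsilon|P_\ell|/k_\ell$, play a uniform member of $P_\ell$. Report the payoff to the comparators just consulted that involve this action, and end the round.
   - Otherwise let $P_{\ell+1}$ consist of the $k_{\ell+1}$ members of $P_\ell$ with the fewest losses, or all of $P_\ell$ if it is smaller.
3. Play the only member of $P_L$.

**Theorem 2.** *If $R(2,T)/T\to0$, then for every fixed $\epsilon$ and $L$, and all $n\le T$,*
$$R(n,T)\le83L\epsilon T+\tilde O\big(n^{2+1/L}\big).$$

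*Proof.* Give each level its own coins and noise variables, and condition on those of the levels below $\ell$. This fixes the rounds that reach level $\ell$ and the lists $P_\ell$ on those rounds. For each pair, the set of rounds on which both actions lie in $P_\ell$ is then fixed and $(\epsilon/k_\ell)$-sampled. By Lemma 4, the expected total number of blunders at level $\ell$ is $\tilde O(n^2k_\ell)$.

Call a round *bad* at level $\ell$ if the best payoff in $P_{\ell+1}$ is more than $82\epsilon$ below the best in $P_\ell$. Consider such a round, and suppose it has $w$ blunders at this level. Let $i^*$ be a best action in $P_\ell$, and let $Y$ be the set of members of $P_\ell$ within $41\epsilon$ of it. Then $i^*$ has at most $|Y|-1+w$ losses.

Every retained action is worse than every member of $Y$ by more than $41\epsilon$. Some retained action loses to at least $(k_{\ell+1}-1)/2$ other retained actions, and it also loses to at least $|Y|-w$ members of $Y$. Since it was retained and $i^*$ was not,
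$$|Y|-w+\frac{k_{\ell+1}-1}{2}\le|Y|-1+w.$$
Thus $w\ge k_{\ell+1}/4$. The expected number of bad rounds at level $\ell$ is therefore $\tilde O(n^2k_\ell/k_{\ell+1})=\tilde O(n^{2+1/L})$.

Exploration takes at most $L\epsilon T$ rounds in expectation. Any other round that is bad at no level has regret at most $82L\epsilon$. □

**Corollary 1.** *If $R(2,T)/T\to0$, and in particular if $\alpha(\mathcal F)>0$, then $\alpha(\mathcal F)\ge1/2$.*

*Proof.* Given $\beta<1/2$, choose $L$ with $(2+1/L)\beta<1$. Theorem 2 gives $\limsup_T R(\lfloor T^\beta\rfloor,T)/T\le83L\epsilon$ for every small $\epsilon>0$. □

## 5. Every Exponent Between 1/2 and 1

**Example Revisited: Orientation Classes.** Suppose $G$ has unbounded degree. Draw $\sigma$ uniformly, and present in order the prefixes of $\sigma$ that concern the edges at a vertex $v$. Each value of $f_{v,\sigma}$ is then a fresh fair coin. So $\mathcal F_G$ has no supervised no-regret learner, even when the label is known.

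The bandit problem is nevertheless learnable, because an unpredictable payoff matters only when a rival action is present. Let $e_G(n)$ be the largest number of edges spanned by $n$ vertices of $G$. Note that $e_G(n)\ge\lfloor n/2\rfloor$.

**Theorem 3.** *For the class $\mathcal F_G$, all $2\le n\le T$, and all $\epsilon\in(0,1)$,*
$$\tfrac12\min\{T,e_G(n)\}\ \le\ R(n,T)\ \le\ 2\epsilon T+O\big(e_G(n)\,\epsilon^{-2}\log^4T\big).$$

The difficulty in the upper bound is that many actions may share a label. The next lemma shows that two of them always suffice, and that choosing between those two is simple.

Let $\mathcal X_v=\{u:v\in e(u)\}$. For $u',u\in\mathcal X_v$, write $u'<u$ if $u'$ is a proper prefix of $u$ and $u$ assigns the edge $e(u')$ to its endpoint other than $v$. This is a partial order. For an action $i$ with label $v$, let $Z_i=\{u\in\mathcal X_v:f_i(u)=0\}$. Directly from the definition, $Z_i$ is a chain and is closed downward.

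The *rule* $(i,j,s)$ chooses $i$ before round $s$. From round $s$ on, it chooses $j$ if the state is comparable with or equal to $x^s$, and chooses $i$ otherwise.

**Lemma 5.** *Fix the states and a finite nonempty set $P$ of actions with label $v$. Some rule $(i,j,s)$, with $i,j\in P$ and $s\le T+1$, chooses a best member of $P$ on every round with $x^t\in\mathcal X_v$.*

*Proof.* This is clear if all orientations in $P$ are equal. Otherwise let $d$ be the first coordinate on which they disagree, and let $i,j$ differ there.

A state $u\in Z_i\cap Z_j$ is a prefix of both orientations, so its length is at most $d-1$. Its length cannot equal $d-1$, since one of the two orientations would then assign $e(u)$ to $v$. So the payoff at $u$ depends only on the first $d-1$ coordinates, and all of $P$ pays $0$ there. Hence the better of $i$ and $j$ is always best in $P$.

Let $s$ be the first round with $x^s\in Z_i\setminus Z_j$, or $T+1$ if there is none. Before round $s$, action $i$ is at least as good as $j$. From round $s$ on, there are three cases.

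- If $x^t\ge x^s$, then $j$ pays $1$, since $Z_j$ is closed downward.
- If $x^t<x^s$, then $i$ pays $0$, since $Z_i$ is closed downward.
- If $x^t$ and $x^s$ are incomparable, then $i$ pays $1$, since $Z_i$ is a chain.

The rule is correct in each case. □

*Proof of Theorem 3.* For the lower bound, take $n$ vertices that span $e_G(n)$ edges. Draw $\sigma$ uniformly, and let the $n$ corresponding actions $f_{v,\sigma}$ arrive on round 1. Present in order the prefixes of $\sigma$ that concern the spanned edges, repeating the last one if rounds remain. On the first round concerning $e_d$, only the action labeled $\sigma_d$ pays $1$. Everything the learner has seen is independent of $\sigma_d$, so its expected regret on that round is at least $1/2$.

For the upper bound we use a variant of Exp4 (Auer et al., 2002), which we call a *selector*. It has $k$ options and $M$ experts, and it is active on a fixed set of $T'$ rounds. On each of these rounds, every option proposes an action and every expert chooses an option. The selector *recommends* the action of an expert drawn by exponential weights. With probability $\rho$ it also *explores*, by playing the action of a uniform option.

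If exploration yields payoff $y$, the experts that chose the explored option receive estimated loss $(k/\rho)(2-y)/3$. All other estimates are zero. These estimates are nonnegative, are unbiased for $(2-f)/3$, and have second moment at most $k/\rho$. With learning rate $\zeta$, the standard analysis shows that the recommendations earn in expectation at most $3\ln M/\zeta+3\zeta kT'/(2\rho)$ less than any fixed expert. For $\zeta=2\rho^2/(3k)$, this is
$$\rho T'+\frac{9k\ln M}{2\rho^2}. \tag{2}$$

Let $J=\lfloor\log_2n\rfloor+1$. Number the actions of each label in order of arrival. Using the binary expansion of their current count, partition them into at most $J$ dyadic blocks (Bentley & Saxe, 1980). We use three layers of selectors.

*Block selectors.* Each block with label $v$ has a selector whose options are its actions. It is active when the block belongs to the current partition and $x^t\in\mathcal X_v$. Its experts are the rules $(i,j,s)$ with $i,j$ in the block. By Lemma 5, one expert always chooses a best action of the block.

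*Label selectors.* Each label $v$ has a selector, which is restarted whenever an action with that label arrives. It is active when $x^t\in\mathcal X_v$, and its options are the recommendations of the current blocks. The expert $(i,j,s)$ chooses the block containing the action that its rule chooses. By Lemma 5, one expert always chooses a block containing a best action with label $v$.

*Edge selectors.* An edge $\{v,v'\}$ has a selector once both labels are present. It is active on states concerning that edge, and its options are the recommendations of the two labels. The expert $(s,\tau)$ chooses $v'$ if $s\le t\le\tau$ and $x^t=x^s$, and chooses $v$ otherwise.

The first action with label $v$ pays $0$ on at most one state concerning this edge. Since actions never leave, the actions with label $v$ can all pay $0$ only at that state, and only up to some time $\tau$. So one expert always chooses a label that has a best action of the whole pool.

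At most $2J+3$ selectors are active on any round. Put $\rho=\epsilon/(2J+3)$, and let the active selectors explore on disjoint events of probability $\rho$. If none explores, play the recommendation of the edge selector. If only one endpoint's label is present, use its label selector instead. If neither is present, all actions pay $0$.

Define a selector's *shortfall* as the best payoff among the actions beneath it, minus the payoff of its recommendation. Shortfalls are nonnegative. On each round, a selector's shortfall is at most its regret to the expert identified above, plus the sum of the shortfalls of the selectors directly beneath it. Hence the total expected regret is at most $\epsilon T$ for exploration, plus the sum of (2) over all selectors.

The terms $\rho T'$ sum to at most $\epsilon T$, and $\ln M=O(\log T)$ for every selector. Each action ever belongs to at most $J$ blocks. There are at most $n$ label selectors, counting restarts, and at most $e_G(n)$ edge selectors. The values of $k$ therefore sum to at most $2Jn+2e_G(n)$, which gives the bound. □

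**Corollary 2.** *We have $\alpha(\mathcal F_G)=1/\theta(G)$, where*
$$\theta(G)=\limsup_{n\to\infty}\frac{\log e_G(n)}{\log n}.$$
*Moreover, $\theta(G)$ takes every value in $[1,2]$.*

The short proof is in the Appendix. As an explicit case, let $G$ be the disjoint union of all finite graphs that avoid a given connected graph $H$ containing a cycle. Then $e_G(n)$ is the Turán number $\mathrm{ex}(n,H)$. For the four-cycle this is $\Theta(n^{3/2})$ (Erdős et al., 1966), so the critical exponent is $2/3$.

### 5.1. Removing the Labels

Without noise, a label can be stored in the low-order digits of a payoff. Abernethy et al. (2013) use such encodings in their own impossibility results.

**Corollary 3.** *In the noise-free case, the single-label class of functions*
$$f'_{v,\sigma}(u)=\tfrac12f_{v,\sigma}(u)+\frac{2^{-|u|}}{v+2}$$
*has critical exponent $1/\theta(G)$.*

*Proof.* The second term is at most $1/3$ and does not depend on $\sigma$. In the lower bound of Theorem 3, a wrong choice therefore still costs at least $1/6$.

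For the upper bound, note that any payoff reveals both $v$ and $f_{v,\sigma}(u)$. Whenever an action has not yet been introduced, spend the round playing it to learn its label. This takes at most $n$ rounds. There are fewer than $2/\epsilon$ states with $2^{-|u|}>\epsilon$. At each of them, try every available action once and otherwise play the best, at a total cost of at most $2n/\epsilon$.

The remaining rounds form a set determined by the instance. On them, run the algorithm of Theorem 3 with the decoded payoffs. Ignoring the second term costs at most $\epsilon$ per round. Thus both bounds of Theorem 3 hold up to constant factors, and the exponent is unchanged. □

*Proof of Theorem 1.* Corollary 1 excludes $(0,1/2)$. To exclude exponents above $1$, take $f,g$ with the same label and a state $x$ with $f(x)>g(x)$. Hide one copy of $f$ at random among $2T-1$ copies of $g$, and always present $x$. With probability at least $1/2$ the learner never plays $f$, so $R(2T,T)=\Omega(T)$.

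The class of all $\{0,1\}$-valued functions on an infinite set has exponent $0$, because two independent random functions on fresh states force regret $T/4$. Corollaries 2 and 3 supply every value in $[1/2,1]$. □

We do not claim that intermediate exponents occur when there is a single label and the noise has a density. Theorem 2 does apply to that case.

### 5.2. No Mistake-Bounded Binary Example

The failure of supervised learning on $\mathcal F_G$ is not an accident of our construction. For noise-free binary payoffs, it is necessary for an intermediate exponent.

**Proposition 1.** *Let $\mathcal F$ be nontrivial, noise-free and $\{0,1\}$-valued. If the classes $\mathcal F_\lambda$ can be learned online with a common finite mistake bound, then $\alpha(\mathcal F)\in\{1/2,1\}$.*

The proof, in the Appendix, is a one-sided version of a Ramsey argument of Li et al. (2022).

## A. Appendix

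### A.1. Proof of Lemma 1

We use a leave-one-out argument, following Haussler et al. (1994). Fix states $z_1,\dots,z_m$ and consider the following game. Nature picks $f\in\mathcal F_\lambda$. The predictor receives a uniform index $r$ and the list $O_r$ of noisy payoffs at all other indices. It outputs a point of the grid $\epsilon\mathbb Z\cap[0,1]$, and errs if this point is more than $2\epsilon$ from $f(z_r)$.

Fix a finitely supported prior on $\mathcal F_\lambda$. For a grid point $c$, define
$$p=P(f(z_r)\ge c+\epsilon\mid O_r),\qquad q=P(f(z_r)\le c\mid O_r),\qquad u_{r,c}=E\min(p,q).$$
Draw two actions independently from the prior, draw their noise in advance, and run $W$ on $z_1,\dots,z_m$. Use primes for the second action. On round $r$, everything $W$ has observed is contained in $(O_r,O_r')$. Its expected regret on that round is therefore at least
$$\epsilon\,E\min(pq',qp')\ \ge\ \epsilon\,E[\min(p,q)\min(p',q')]\ =\ \epsilon u_{r,c}^2.$$
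By Jensen's inequality, $\frac1m\sum_r u_{r,c}\le\sqrt{\delta/\epsilon}$ for each $c$.

Let the predictor output a posterior median, rounded down to a grid point $c_0$. The posterior probability that $f(z_r)\ge c_0+2\epsilon$ equals $\min(p,q)$ at $c=c_0+\epsilon$. The posterior probability that $f(z_r)\le c_0-\epsilon$ equals $\min(p,q)$ at $c=c_0-\epsilon$. Either probability is zero if its $c$ lies outside $[0,1]$. There are at most $2/\epsilon$ grid points, so the error probability is at most $(2/\epsilon)\sqrt{\delta/\epsilon}=1/8$.

Equip $\mathbb R^{m-1}$ with counting measure if the noise is discrete, and with Lebesgue measure otherwise. Randomized predictors form a convex, weak-* compact subset of a finite product of $L^\infty$ spaces. For each $f$, the error probability is a continuous affine function of the predictor. By the minimax theorem, one predictor has error at most $1/8$ for every $f\in\mathcal F_\lambda$. Fix such a predictor for each tuple of states.

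Given $m-1$ training states and a test state, permute the $m$ states uniformly and use the predictor for the resulting tuple. For i.i.d. states, the position of the test state is uniform and independent of that tuple, so the error is at most $1/8$. Finally, replace the randomized output by its median. If the median errs, then the randomized output errs with probability at least $1/2$. The resulting deterministic rule has error at most $1/4$. □

### A.2. Proof of Lemma 2

Run the $K$ probes one after another, answering each query by repeated trials. A trial draws $(s,a)$ from the query distribution. If round $s$ has never been inspected, it inspects $D_s$. Otherwise it inspects a fresh independent copy of $D_s$. The trial is accepted if it finds a payoff of $a$, and that triple is then entered in the transcript.

Given all earlier trials and the pair $(s,a)$, the acceptance probability is exactly $\rho$, and the accepted payoff has fresh noise. The $K$ transcripts are therefore independent and have the correct law.

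Let $M=\lceil2Km/\rho\rceil$. At most $Km$ acceptances are needed, so by Chernoff's bound more than $M$ trials are used with probability at most $e^{-Km/4}$.

A transcript can fail to be genuine only if one of its accepted trials inspected a copy. Each of the first $M$ trials is of this kind with conditional probability at most $\rho M/b$. Their number is thus dominated by a binomial variable with mean
$$\frac{\rho M^2}{b}\le\frac{9K^2m^2}{\rho b}\le\frac K{40}.$$
It exceeds $K/20$ with probability at most $e^{-K/120}$. □

### A.3. Proof of Corollary 2

Write $\theta=\theta(G)\in[1,2]$. If $\beta<1/\theta$, then $e_G(\lfloor T^\beta\rfloor)\le T^{1-c}$ for some $c>0$ and all large $T$, and Theorem 3 gives no regret. If $\beta>1/\theta$, then infinitely many $n$ satisfy $e_G(n)\ge T$ with $T=\lceil n^{1/\beta}\rceil$. The lower bound of Theorem 3, whose proof does not use $n\le T$, gives regret at least $T/2$ at these horizons.

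An infinite star has $\theta=1$, and the complete graph has $\theta=2$. For $1<\theta<2$, take a random graph on $q$ vertices with edge probability $q^{\theta-2}$. Put $c=\max\{20,1/(2-\theta)\}$ and $r=\lceil ck^\theta\rceil$. The probability that some $k$ vertices span at least $r$ edges is at most
$$\binom qk\Big(\frac{ek^2q^{\theta-2}}{2r}\Big)^r\le\Big(\frac{eq}k\Big)^k\Big(\frac e{40}\Big(\frac kq\Big)^{2-\theta}\Big)^{ck}\le\Big(e\Big(\frac e{40}\Big)^{20}\Big)^k.$$
These bounds sum over $k\ge1$ to less than $1/4$. For large $q$, the graph also has at least $q^\theta/8$ edges with probability above $1/2$.

Choose a graph with both properties for each large $q$, and let $G$ be their disjoint union. Since $k\mapsto k^\theta$ is superadditive, $n^\theta/8\le e_G(n)\le cn^\theta$ for all large $n$. □

### A.4. Proof of Proposition 1

Let $M$ be the mistake bound. With two actions, give each a learner that updates only on observed mistakes. Explore each action with probability $\epsilon$, and otherwise follow the predictions. The regret is at most $2\epsilon T+2M/\epsilon$, so Corollary 1 gives $\alpha(\mathcal F)\ge1/2$.

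A *ladder* of length $d$ consists of states $z_1,\dots,z_d$ and functions $f_1,\dots,f_d$ with a common label, such that $f_j(z_j)=1$ and $f_j(z_k)=0$ for $k<j$.

Suppose all ladders have length at most $d$. On each round, play an action that could pay $1$ given its label and past payoffs, if there is one. The rounds on which a given action is chosen in this way and pays $0$ form a ladder. So $R(n,T)\le dn$, and $\alpha(\mathcal F)=1$.

Otherwise, Ramsey's theorem gives arbitrarily long ladders in which $f_j(z_k)$ takes a single value over all $k>j$. If that value is $1$, the functions are thresholds, and binary search forces more than $M$ mistakes once the ladder is long enough. So for every $n$ there is a ladder with $f_j(z_k)=\mathbf 1[j=k]$.

We finish as in Theorem 5 of Abernethy et al. (2013). Present these $n$ actions in random order, and show each of $z_1,\dots,z_{\lfloor n/2\rfloor}$ for $\lfloor n/4\rfloor$ consecutive rounds. Even if the earlier winners are revealed, the current winner is uniform among at least $n/2$ actions. It is therefore missed throughout its phase with probability at least $1/2$. The regret is linear over a horizon of $\Theta(n^2)$ rounds, so $\alpha(\mathcal F)\le1/2$. □
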